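# Leave a Window Out, in Phase: Resonance and the Jackknife for Seasonal Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-a-window-out (LWO) jackknife of Jiang, Barber, Pananjady and Xie gives valid prediction intervals for stable algorithms when the data are mixing and the window exceeds the range of dependence. Seasonal series are not mixing. We ask which windows, if any, are valid for them.

The answer is arithmetic. With $n$ training points and window $\tau$, what matters is whether $n+\tau+1$ is a whole number of seasons. For a harmonic signal in Gaussian noise, we find the exact worst-case asymptotic coverage over stable algorithms. It is the probability that a Brownian bridge spends more than a fraction $\alpha$ of its time above a parabola whose height measures the mismatch. An integer period leaves one residue class of valid windows. A typical irrational frequency requires windows of length about $\sqrt n$, two typical frequencies admit no sublinear window, and three defeat every calibration based on refitted residuals. If the frequency is unknown, no data-driven sublinear window is uniformly valid, but a window tuned to a posterior draw is valid on average.

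## 1 Introduction

Forecasts of traffic, solar output and electricity demand need prediction intervals, and all of these series are seasonal. Distribution-free methods were built for exchangeable data, and most of their extensions to time series assume that dependence fades with distance. Seasonal dependence does not fade. A stretch of data reveals the phase of the cycle, and the phase is informative about every other stretch.

Jiang, Barber, Pananjady and Xie (2026), henceforth JBPX, showed that temporal dependence can break the jackknife. They repaired it by deleting a window after each held-out point, and they recommend a window longer than the range of dependence. Both of their real data sets have a daily cycle. Modelled as a stationary process, such a series has infinite range, so their mixing bounds do not apply. Can the window still be chosen so that every stable algorithm is covered?

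### 1.1 Using LWO for predictive inference

Let $Z_t=(X_t,Y_t)$ for $t=1,\dots,n+1$, with $Y_{n+1}$ unobserved, and write $[n]=\{1,\dots,n\}$. Fix a score $\mathsf s$, a symmetric training algorithm $\mathcal A$, a level $\alpha\in(0,1)$ and a window $\tau$. For $k\le n+1$, put
$$s_k=\mathsf s\big(Y_k,\ \mathcal A[Z_j: j\in[n]\setminus\{k,\dots,k+\tau\}](X_k)\big).$$
Thus $s_{n+1}$ is the test score of the full fit. The LWO set with inflation $\varepsilon\ge0$ contains every response whose test score is at most $\varepsilon$ plus the $\lceil(1-\alpha)n\rceil$-th smallest of $s_1,\dots,s_n$. It covers $Y_{n+1}$ exactly when
$$\frac1n\#\{k\le n: s_k+\varepsilon\ge s_{n+1}\}>\alpha. \tag{1}$$

### 1.2 A motivating example

Consider hourly observations $W_t=\cos(2\pi(\omega+t/24))+\xi_t$, with a uniform phase $\omega$ and i.i.d. standard Gaussian noise. We predict $Y_t=W_t$ from $X_t=W_{t-1}$.

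The training set for $s_k$ has one piece before time $k$ and one after the window. Move the second piece back by
$$N=n+\tau+1$$
steps. The result has the shape of an ordinary training set with one block missing, which is why LWO works on mixing data. On seasonal data, the move also changes the phase of that piece by $N/24$ cycles.

If $24$ divides $N$, the phase is unchanged, and we show that every stable algorithm has asymptotic coverage at least $1-\alpha$. For each of the other 23 residues, some stable algorithm has coverage tending to zero. So lengthening a valid window by one hour can destroy the guarantee.

### 1.3 Related work

**Predictive inference under dependence.** The closest work is JBPX, whose stability condition extends that of Barber et al. (2021). We use their cyclic embedding, their circular scores and two of their coverage bounds. Split conformal prediction has been analyzed under mixing (Oliveira et al., 2024), through switch coefficients (Barber and Pananjady, 2026), and under functional dependence and long memory (Zhai et al., 2026). Chernozhukov et al. (2018) use block permutations under an accuracy condition on the fitted score. To our knowledge, the coverage of LWO on seasonal series has not been determined before.

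**Periodicity in resampling and estimation.** Matching a record length to the period is the classical cure for spectral leakage. Seasonal block bootstraps likewise move blocks by whole periods (Dudek et al., 2014). Approximating a rotation by periodic ones goes back to Katok and Stepin (1967), and the $n^{-3/2}$ rate for estimating a frequency is classical (Walker, 1971; Hannan, 1973). Our proofs also borrow the most powerful invariance test of Lehmann and Stein (1949), and the use of a posterior draw in place of a parameter, as in Johnson (2007).

## 2 General setting

### 2.1 Seasonal series

Let $\mathbb G$ be $\mathbb Z/p\mathbb Z$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\theta\in\mathbb G$. A *seasonal series* is a family of laws $(P_\omega)_{\omega\in\mathbb G}$ such that $(Z_t)\sim P_\omega$ implies $(Z_{t+1})\sim P_{\omega+\theta}$. We draw $\omega$ uniformly, which makes the series stationary. Coverage is therefore averaged over the season of the test point.

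**Example: integer period.** Any process whose law is invariant under a shift by $p$ steps has this form, with $\mathbb G=\mathbb Z/p\mathbb Z$ and $\theta=1$. ♣

**Example: the harmonic model.** Let $\theta\in\mathbb T^d$, fix a lag length $L\ge1$, and set
$$W_t=\mu(\omega+t\theta)+\xi_t,\qquad X_t=(W_{t-L},\dots,W_{t-1}),\qquad Y_t=W_t.$$
The $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $\omega$. The signal $\mu$ is a real trigonometric polynomial of degree $R$, meaning that its frequencies $r\in\mathbb Z^d$ satisfy $|r|_\infty\le R$. ♣

Except in Proposition 2 and Theorem 3(b), we assume that the harmonic model is nondegenerate in two ways:

- For each $j\le d$, the coefficient $c_j$ of $e^{2\pi i\phi_j}$ in $\mu(\phi)$ is nonzero.
- There is no aliasing: $r\cdot\theta\notin\mathbb Z$ for $0<|r|_\infty\le2R$.

Rational frequencies such as $1/24$ are allowed.

### 2.2 The detuning of a window

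Write $\|x\|$ for the Euclidean distance from $x$ to $\mathbb Z^d$. In the harmonic model, let $J=\int\nabla\mu\,\nabla\mu^\top$ be the Fisher information for the phase. It is positive definite when every $c_j\ne0$.

**Definition 1.** Let $\delta\in[-\frac12,\frac12)^d$ be congruent to $N\theta$ modulo $\mathbb Z^d$. The *detuning* of the window is
$$\Delta_n=\sqrt{N\,\delta^\top J\delta}.$$

This is the phase mismatch of Section 1.2, measured in standard errors of the phase.

### 2.3 Overview of results

1. Section 3.2 gives finite-sample guarantees for windows at or near resonance, that is, with $N\theta\approx0$.
2. Section 3.3 contains the main result, the exact worst-case coverage as a function of the detuning.
3. Section 3.4 determines which frequencies admit a valid window, and Section 3.5 treats an unknown frequency.

Section 4 contains the proofs, with two technical lemmas deferred to the appendix.

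## 3 Theoretical results

### 3.1 Preliminary setup

Following JBPX, the pair $(\mathsf s,\mathcal A)$ is *$(\nu,\varepsilon,\ell)$-stable* if the following holds. Draw $K$ uniformly from $\{1-\ell,\dots,n-\ell\}$ and delete the training points with indices in $\{K+1,\dots,K+\ell\}$. Then the test score changes by more than $\varepsilon$ with probability at most $\nu$.

Given windows $\tau_n$, a *stable sequence* is a sequence of symmetric pairs that are $(\nu_n,\varepsilon_n,\tau_n+1)$-stable with $\nu_n\to0$. Its coverage always refers to inflation $\varepsilon_n$.

We use two results of JBPX.

**Fact A** (their Theorem 1). Let $\rho_\tau$ be the infimum of the total variation distance between $Z_{1:n+1}$ and the first $n+1$ terms of a length-$N$ sequence whose law is invariant under cyclic shifts. A symmetric $(\nu,\varepsilon,\tau+1)$-stable pair has coverage at least
$$1-\alpha-\rho_\tau-\frac{\tau+1}{n}-2\sqrt{\nu+\rho_\tau}$$
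at inflation $\varepsilon$.

**Fact B** (their Theorem 2 and Proposition 3). Let the series be stationary. Suppose that for $1\le k\le n-\tau$,
$$d_{\rm TV}\big((Z_{1:k},Z_{k+\tau+1:n+1}),\ (Z_{n+2-k:n+1},Z_{1:n+1-k-\tau})\big)\le\psi. \tag{2}$$
Let $Z^{[\ell]}$ be the data with entries $K'+1,\dots,K'+\ell$ masked, where $K'$ is independent and uniform on $\{-\tau,\dots,n\}$. Masked points are ignored in training and have score zero. Suppose a symmetric pair is $(\nu,\varepsilon,\tau)$-stable for $Z$ and for $Z^{[\tau+1]}$, and $(\nu,\varepsilon,\tau+1)$-stable for $Z^{[\tau]}$. Then its coverage at inflation $3\varepsilon$ is at least
$$1-\alpha-5\sqrt{\nu+(2\tau+2)/n+\psi}.$$

### 3.2 Guarantees when the window is near resonance

The first result needs mixing only conditionally on the phase. Write $P_\omega^m$ for the law of $Z_{1:m}$ under $P_\omega$.

**Proposition 1.** Suppose that under each $P_\omega$, any two stretches separated by $\tau$ omitted points are within $\beta(\tau)$ of independent in total variation. Then (2) holds with
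$$\psi=2\beta(\tau)+\int d_{\rm TV}\big(P^n_\omega,P^n_{\omega+N\theta}\big)\,d\omega .$$

For an integer period $p$, the integral vanishes when $p$ divides $N$. The mixing guarantee of JBPX then holds with no extra term, however large $p$ is. The divisibility can be arranged by lengthening the window or by dropping the oldest observations.

**Proposition 2.** In the harmonic model, $\rho_\tau\le\Delta_n/8$ whenever $\tau\ge L$.

Together with Fact A, this gives a finite-sample guarantee when the detuning is small.

### 3.3 The exact worst-case coverage

Let $B$ be a standard Brownian bridge on $[0,1]$. For $\Delta\in[0,\infty)$, define
$$\Gamma_\Delta=\operatorname{Leb}\Big\{u\in[0,1]:B_u>\frac\Delta2\,u(1-u)\Big\},\qquad c_\alpha(\Delta)=\Pr(\Gamma_\Delta>\alpha),$$
and set $c_\alpha(\infty)=0$.

**Theorem 1.** In the harmonic model, suppose $L\le\tau_n=o(n)$ and $\Delta_n\to\Delta\in[0,\infty]$.

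(a) Every stable sequence has $\liminf$ coverage at least $c_\alpha(\Delta)$.

(b) Some stable sequence, with the absolute residual score and $\varepsilon_n\to0$, has coverage converging to $c_\alpha(\Delta)$.

The same statements hold along any subsequence of sample sizes.

By Lévy (1939), $\Gamma_0$ is uniform on $[0,1]$, so $c_\alpha(0)=1-\alpha$. By the Cameron–Martin theorem, each $\Gamma_\Delta$ is therefore atomless. The function $c_\alpha$ is strictly decreasing, because with positive probability the bridge stays uniformly close to a parabola lying between two given ones. Hence any nonzero limiting detuning costs coverage.

### 3.4 Which frequencies admit a valid window

Call windows with $L\le\tau_n=o(n)$ *valid* if every stable sequence has $\liminf$ coverage at least $1-\alpha$.

**Corollary 1.** In the harmonic model:

(a) Such windows are valid if and only if $\sqrt n\,\|(n+\tau_n+1)\theta\|\to0$.

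(b) If $d=1$, valid windows exist if and only if $\theta$ is rational or $q^2\|q\theta\|\to\infty$ as $q\to\infty$. For almost every $\theta$ and each $\gamma\in(0,\frac12)$, one can take $\tau_n=O(n^{1/2+\gamma})$.

(c) For almost every $\theta\in\mathbb T^d$ and all windows with $L\le\tau_n=o(\min\{n,n^{d/2}\})$, some stable sequence has $\liminf$ coverage zero.

So one typical frequency requires a window of length $n^{1/2+o(1)}$, even though the noise is independent. Two typical frequencies admit no valid windows.

The case $d=2$ is borderline. By Khintchine (1926), almost every $\theta\in\mathbb T^2$ satisfies $\|N\theta\|\le(N\log N)^{-1/2}$ for infinitely many $N$. The window $\tau=L$ is then valid along a sparse sequence of sample sizes. With three frequencies this escape disappears, and the failure extends to every pattern of deletions.

**Theorem 2.** Let $d\ge3$, and let $M_n$ be any real sequence. For almost every $\theta$ there are symmetric algorithms $\mathcal A_n$ with the following properties. For any score and any $\ell_n=o(n)$, they are $(\nu_n,0,\ell_n)$-stable with $\nu_n\to0$. With probability tending to one,
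$$\mathcal A_n[Z_j:j\in S](X_k)=0\quad\text{for all }S\subseteq[n],\ k\in[n],$$
while $\mathcal A_n[Z_1,\dots,Z_n](X_{n+1})=M_n$.

A radius computed from refitted residuals on the training data thus does not depend on $M_n$, while the test error does. This applies to cross-validation, blocked cross-validation, rolling-origin calibration and LWO with any window.

### 3.5 Guarantees when the frequency is unknown

A frequency can be estimated with error of order $n^{-3/2}$. This produces an error of order $n^{-1/2}$ in $N\theta$, which is exactly the critical scale of Theorem 1. The next result shows that this error cannot be removed uniformly, although it can be averaged out.

**Theorem 3.** Let $d=1$.

(a) Fix $\mu$, $\theta$ and $T_n=o(n)$. Let $\hat\tau_n\in[L,T_n]$ be any, possibly randomized, function of the observed data. Then there are frequencies $\theta_n=\theta+O(n^{-3/2})$ and symmetric pairs such that, under $\theta_n$:

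- the pairs are $(\nu_n,\varepsilon_n,\ell)$-stable for every $\ell\le T_n+1$, with $\nu_n,\varepsilon_n\to0$;
- LWO with window $\hat\tau_n$ and inflation $\varepsilon_n$ has $\limsup$ coverage at most $1-\alpha-c\min\{\alpha,1-\alpha\}$, where $c>0$ is an absolute constant.

(b) Draw $(\theta,\mu)$ from a prior under which $\theta$ has a density and $\mu$ has bounded degree and coefficients. Let $\tau_n(\vartheta)$ be the smallest minimizer of $\|(n+\tau+1)\vartheta\|$ over $L\le\tau\le L+n^{3/4}$. Take symmetric pairs and inflations $\varepsilon_n$ that do not depend on $(\theta,\mu)$. Suppose that, given $(\theta,\mu)$, the pairs are $(\nu_n,\varepsilon_n,\tau_n(\theta)+1)$-stable, with $\mathbb E\nu_n\to0$. Let $\tilde\theta$ be drawn from the posterior given the observed data. Then LWO with window $\tau_n(\tilde\theta)$ has $\liminf$ coverage at least $1-\alpha$, averaged over the prior.

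JBPX ask whether the window can be chosen from the data with a coverage guarantee. For sublinear windows in the harmonic model, Theorem 3 says that this is impossible uniformly in the frequency and possible on average.

## 4 Proofs of main results

### 4.1 Proof of Proposition 1

Put $m=n+1-k-\tau$. Given $\omega$, the two vectors in (2) are each within $\beta(\tau)$ of a product law. These laws are
$$P^k_\omega\otimes P^m_{\omega+(k+\tau)\theta}\qquad\text{and}\qquad P^k_{\omega+(n+1-k)\theta}\otimes P^m_\omega .$$
In averaging the second law over $\omega$, we may replace $\omega$ by $\omega+(k+\tau)\theta$. It becomes $P^k_{\omega+N\theta}\otimes P^m_{\omega+(k+\tau)\theta}$, which differs from the first law only in its first factor. Convexity of total variation gives the claim. ∎

### 4.2 Proof of Proposition 2

The set $I=\{1-\tau,\dots,n+1\}$ has $N$ elements. Since $\tau\ge L$, it indexes every observation appearing in $Z_{1:n+1}$. Let $\bar t$ be its midpoint and put $x_t=(t-\bar t)/N$, so that $\sum_Ix_t=0$ and $\sum_Ix_t^2\le N/12$.

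Draw $\phi_0$ uniformly and set $\phi_t=\phi_0+t(\theta-\delta/N)$. This sequence has period $N$. Define two laws for $(\phi_t,W_t)_{t\in I}$ by
$$\mathbb Q:\ W_t=\mu(\phi_t)+\xi_t,\qquad\qquad \mathbb P:\ W_t=\mu(\phi_t+x_t\delta)+\xi_t.$$
Extend $W$ with period $N$, and form the points $Z_t$ from this extension. Under $\mathbb P$, the vector $Z_{1:n+1}$ follows the harmonic model. Under $\mathbb Q$, the periodic sequence $(\phi_t,W_t)$ is stationary. Hence $\rho_\tau\le d_{\rm TV}(\mathbb P,\mathbb Q)$.

Let $a_t=\mu(\phi_t+x_t\delta)-\mu(\phi_t)$. Parseval's identity gives $\mathbb Ea_t^2\le x_t^2\,\delta^\top J\delta$. Shifting a standard Gaussian vector by $a$ changes its law by at most $|a|/\sqrt{2\pi}$ in total variation. Therefore $\rho_\tau\le\Delta_n/\sqrt{24\pi}\le\Delta_n/8$. ∎

### 4.3 Proof of Theorem 1(a)

We may assume $\Delta<\infty$. Keep the notation of Section 4.2. Choose $v=v_n$ with $v^\top Jv=1$ and $\delta=\Delta_nv/\sqrt N$. Put $g=v\cdot\nabla\mu$, so that $\int g^2=1$.

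**Step 1: The likelihood ratio.** Define the periodic sequences
$$\zeta_t=g(\phi_t)\{W_t-\mu(\phi_t)\},\qquad H_k=N^{-1/2}\sum_{t\in I}x_t\,\zeta_{t+k-n-1},\qquad \Lambda_k=e^{\Delta H_k-\Delta^2/24}.$$
Under $\mathbb Q$, the log-likelihood ratio is $\sum a_t\xi_t-\frac12\sum a_t^2$, where
$$a_t=\Delta_nN^{-1/2}x_t\,g(\phi_t)+O(1/N).$$
Lemma 1 gives $\sum a_t^2\to\Delta^2/12$. So $\log(d\mathbb P/d\mathbb Q)-\log\Lambda_{n+1}\to0$ in probability. Given $\phi_0$, both logarithms are Gaussian with bounded mean and variance, so their exponentials are bounded in $L^2$. It follows that
$$\mathbb E_{\mathbb Q}\Big|\frac{d\mathbb P}{d\mathbb Q}-\Lambda_{n+1}\Big|\to0. \tag{3}$$

With $\bar\zeta$ the average over one period, we have
$$H_{k+1}-H_k=N^{-1/2}(\zeta_{k+1}-\bar\zeta),\qquad \sum_{k=1}^NH_k=0.$$
Under $\mathbb Q$ and given $\phi_0$, the $\zeta_t$ in one period are independent centered Gaussians. By Lemma 1, any $m\le N$ consecutive variances sum to $m+O(1)$. Thus, jointly and in the uniform topology,
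$$H_{n+1+\lfloor Nu\rfloor}-H_{n+1}\Rightarrow B_u,\qquad H_{n+1}\Rightarrow-\int_0^1B.$$

Now $\operatorname{Var}(\int B)=1/12$ and $\operatorname{Cov}(B_u,\int B)=u(1-u)/2$. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), $\mathbb P$ and $\mathbb Q$ are mutually contiguous, and under $\mathbb P$ the limit process is $B_u-\Delta u(1-u)/2$. Its zero set is almost surely null. Consequently,
$$\frac1N\#\{k\in[N]:H_k>H_{n+1}\}\Rightarrow\Gamma_\Delta\quad\text{under }\mathbb P. \tag{4}$$

**Step 2: Passing to circular scores.** On the periodic extension, define
$$s_k^\circ=\mathsf s\big(Y_k,\mathcal A[Z_{k-n},\dots,Z_{k-1}](X_k)\big),$$
so that $s^\circ_{n+1}=s_{n+1}$. For $k\in[n]$, the training set of $s_k$ is that of $s_k^\circ$ with the indices $-\tau,\dots,0$ removed.

Shift time by $n+1-k$. Under $\mathbb Q$, the difference $s_k-s_k^\circ$ then has the law of the change in the test score caused by deleting a block of length $\tau+1$ at $K=n-k-\tau$. As $k$ ranges over $[n]$, this $K$ ranges over the values in the definition of stability.

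By contiguity, the probability of instability also tends to zero under $\mathbb Q$. So the fraction of $k\in[n]$ with $|s_k-s_k^\circ|>\varepsilon_n$ tends to zero in probability under $\mathbb Q$, and hence under $\mathbb P$.

Fix $\alpha'\in(\alpha,1)$ and define
$$E_k=\big\{\#\{j\in[N]:s_j^\circ\ge s_k^\circ\}\le\alpha'N\big\}.$$
By (1) and $\tau=o(n)$, the miscoverage is at most $\mathbb P(E_{n+1})+o(1)$.

**Step 3: The worst ordering of the scores.** At most $\lfloor\alpha'N\rfloor$ of the events $E_1,\dots,E_N$ can occur together. Define
$$E_k^*=\big\{\#\{j\in[N]:H_j>H_k\}\le\alpha'N\big\}.$$
This event holds for the $\lfloor\alpha'N\rfloor$ indices with the largest $H_k$, which also have the largest $\Lambda_k$. By (3) and stationarity under $\mathbb Q$,
$$
\begin{aligned}
\mathbb P(E_{n+1})&=\mathbb E_{\mathbb Q}\frac1N\sum_{k=1}^N\Lambda_k\mathbf 1_{E_k}+o(1)\\
&\le\mathbb E_{\mathbb Q}\frac1N\sum_{k=1}^N\Lambda_k\mathbf 1_{E^*_k}+o(1)=\mathbb P(E^*_{n+1})+o(1).
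\end{aligned}
$$
By (4), the right side tends to $\Pr(\Gamma_\Delta\le\alpha')$. Let $\alpha'\downarrow\alpha$. ∎

### 4.4 Proof of Theorem 1(b)

**Step 1: Recovering the order of the data.** The values $W_t$ are almost surely distinct. A symmetric algorithm can therefore link one training point to another when the response of the first equals the last lag of the second. This splits the training set into *chains*, which are its maximal runs of consecutive times. Call a chain *recent* if its final response is the last lag of the query.

Suppose there is a recent chain, at most one other chain, and at most $n$ points in all. We then *lay out* the responses as values $w_t$, with the recent chain ending at position $n$ and the other chain starting at position $1$. In all other cases we say that the layout fails.

If a chain at positions $t\in C$ came from times $t+b$, then $w_t=\mu(\psi+t\theta)+\xi_{t+b}$ with $\psi=\omega+b\theta$. We call $\psi$ the phase of the chain and estimate its coordinates by
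$$\hat\psi_j=\frac1{2\pi}\arg\Big(\bar c_j\sum_{t\in C}w_te^{-2\pi it\theta_j}\Big). \tag{5}$$

Take a deterministic $v=v_n$ with $v^\top Jv=1$, and put $g=v\cdot\nabla\mu$. Let $\hat\psi$ be the estimate from the recent chain. Summing over all occupied positions, define
$$\hat G=n^{-1/2}\sum_t\Big(\frac tn-\frac12\Big)\,g(\hat\psi+t\theta)\,\{w_t-\mu(\hat\psi+t\theta)\}. \tag{6}$$
Set $\hat G=-\infty$ instead if the layout fails, or if two chains have phase estimates more than $n^{-1/3}$ apart. Write $\hat G_k$ for its value on the training set and query that define $s_k$. Lemma 2 gives the expansion of this statistic.

**Step 2: The algorithm.** Choose $v$ as in Section 4.3, and predict $M_n\Phi(\hat G)$, where $\Phi$ is the normal distribution function. By Lemma 2(i), deleting a random block changes $\Phi(\hat G)$ by $o_P(1)$. If $M_n\to\infty$ slowly enough, we obtain a stable sequence with $\varepsilon_n\to0$.

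For the absolute residual, $|s_k/M_n-\Phi(\hat G_k)|\le|Y_k|/M_n$. In Lemma 2(ii) we have $D=\Delta_n\sqrt{n/N}\to\Delta$.

If $\Delta<\infty$, then $\hat G_{\lfloor un\rfloor}-\hat G_{n+1}$ converges in law to $B_u-\Delta u(1-u)/2$, uniformly on compact subsets of $(0,1)$. Also, $\hat G_{n+1}$ is tight. The fraction in (1) therefore converges in law to $\Gamma_\Delta$, which has no atom at $\alpha$.

If $\Delta=\infty$, then $\hat G_{\lfloor un\rfloor}\to-\infty$ in probability, uniformly on those compact sets. The fraction in (1) then tends to zero. ∎

### 4.5 Proof of Corollary 1

Part (a) follows from Theorem 1 applied along subsequences, since $c_\alpha(\Delta)<1-\alpha$ for $\Delta>0$.

**Part (b), sufficiency.** For rational $\theta$, make $N$ a multiple of its denominator.

Otherwise, let $T\ge1$. Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le T$ and $|q\theta-a|\le1/T$. For $0\le j<q$, the point $j\theta$ is within $1/q$ of $ja/q$, and the points $ja/q$ run through all multiples of $1/q$ modulo one. Hence some $\tau\in[L,L+T]$ has $\|N\theta\|\le2/q$.

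Suppose $q^2\|q\theta\|\to\infty$, and take $T=\gamma n$ for fixed $\gamma>0$. Then $q\to\infty$ with $n$, and $q^2/(\gamma n)\ge q^2\|q\theta\|\to\infty$. So $2/q=o(n^{-1/2})$. Letting $\gamma\to0$ slowly gives valid windows.

For almost every $\theta$, Borel–Cantelli gives $\|q\theta\|\ge q^{-1-o(1)}$. Taking $T=n^{1/2+\gamma}$ then yields $q\ge T^{1-o(1)}$, and again $2/q=o(n^{-1/2})$.

**Part (b), necessity.** Suppose $\theta$ is irrational and $e=\|q\theta\|\le A/q^2$ for infinitely many $q$. For such $q$, set $n=\lfloor1/(4e)\rfloor$. If $n<N\le2n$, then $N\theta$ differs from a multiple of $1/q$ by $Ne/q\in[\frac1{4q},\frac1{2q}]$. Therefore
$$\sqrt N\,\|N\theta\|\ge\frac1{2\sqrt e}\cdot\frac1{4q}\ge\frac1{8\sqrt A}.$$
By part (a), no sublinear windows are valid.

**Part (c).** Consider the set of $\theta$ for which some $1\le\tau\le\gamma n^{d/2}$ has $\|N\theta\|\le A/\sqrt n$. Its measure is at most $\gamma(2A)^d$. By Fatou's lemma, the same bound holds for the set of $\theta$ with this property for all large $n$.

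Let $\gamma\to0$, and then take a union over integers $A$. Outside a null set, all windows with $\tau_n=o(n^{d/2})$ have $\limsup\Delta_n=\infty$. Apply Theorem 1(b) along a subsequence. ∎

### 4.6 Proof of Theorem 2

Since $\sum_m m^{-3d/8}<\infty$, almost every $\theta$ has a constant $c>0$ with $\|m\theta\|\ge cm^{-3/8}$ for all $m\ge1$.

Use the layout of Section 4.4. Predict $M_n$ in either of the following cases, and predict $0$ otherwise:

- The layout is a single recent chain of length $n$.
- The layout has two chains, each of length at least $n^{19/20}$, whose phase estimates are within $n^{-2/5}$ of each other.

By Lemma 1, all runs of length at least $n^{19/20}$ have their phases estimated to within $O_P(n^{-9/20})$, simultaneously.

All but a vanishing fraction of block deletions leave two such chains. With the test query, both are laid out at their true times, so both have phase $\omega$. The prediction is then $M_n$ with probability tending to one, as it is for the full fit. This proves stability.

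Now take any $S\subseteq[n]$ and a query $X_k$ with $k\le n$. A recent chain must end at time $k-1$, so the first case is impossible. In the second case, suppose the other chain starts at time $j$. The two phases are $\omega+(k-n-1)\theta$ and $\omega+(j-1)\theta$. They differ by $m\theta$, where $m=n+j-k\in[1,2n)$, so they are at least $c(2n)^{-3/8}$ apart. With probability tending to one, the second case therefore fails for all $S$ and $k$ at once. ∎

### 4.7 Proof of Theorem 3

**Part (a).** Let $v=J^{-1/2}$, and build $\hat G$ using the fixed frequency $\theta$. Realize the model with frequency $\theta+hvn^{-3/2}$ as
$$W_t=\mu\Big(\omega+t\theta+\frac{hv}{\sqrt n}\Big(\frac tn-\frac12\Big)\Big)+\xi_t.$$
Let $\mathbb P_h$ be the joint law of $\omega$, the data and the random seed of the window rule. Let $G_n$ and $B_n$ be the functions of $(\omega,W)$ defined before Lemma 2.

The calculation leading to (3) gives, uniformly for bounded $h$,
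$$\frac{d\mathbb P_h}{d\mathbb P_0}=e^{hG_n-h^2/24}+o(1)\quad\text{in }L^1(\mathbb P_0). \tag{7}$$
By contiguity, the expansions of Lemma 2 hold under $\mathbb P_h$. By Le Cam's third lemma, $G_n\Rightarrow\mathcal N(h/12,1/12)$, and $B_n$ converges to a bridge plus a multiple of $u(1-u)$.

Put $\kappa=\frac12\min\{\alpha,1-\alpha\}$. For a given $h$, use the score $\mathsf s(y,\hat y)=\operatorname{frac}(ny)+\hat y$, and predict $\kappa F$ with
$$F=\exp\{-6(\hat G-h/12)^2\}.$$
Lemma 2(i) gives the required stability. Write $F_k$ for the value of $F$ in $s_k$ with window $\hat\tau_n$, and let $\bar F=\frac1n\sum_{k\le n}F_k$.

*Step 1: The coverage.* Given $\omega$, the variables $\operatorname{frac}(nY_k)$ are independent, and each is within $o(1)$ of uniform in total variation.

By Lemma 2(ii), $F_k$ is asymptotically equicontinuous in $k/n$ on compact subsets of $(0,1)$, uniformly over the window. Indeed, for bounded $|D|$ this follows from tightness of $B_n$, and for large $|D|$ the values $F_k$ are uniformly small.

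Divide the time axis into finitely many short blocks and apply the law of large numbers on each. The empirical distribution function of the scores is then $x-\kappa\bar F+o_P(1)$, uniformly for $x\in[\kappa,1]$. So the LWO quantile is $1-\alpha+\kappa\bar F+o_P(1)$. Since $Y_{n+1}$ is independent of the observed data given $\omega$, the coverage equals
$$1-\alpha-\kappa\,\mathbb E_h(F_{n+1}-\bar F)+o(1), \tag{8}$$
uniformly for bounded $h$.

*Step 2: The refits estimate $h$ less well than the full fit.* Draw $h$ uniformly from $[-A,A]$, and condition on $\omega$, the data and the seed. By (7), the posterior of $h$ is $\mathcal N(12G_n,12)$ truncated to $[-A,A]$, up to $o(1)$ in expected total variation. The effect of the truncation vanishes as $n\to\infty$ and then $A\to\infty$.

In this iterated limit, $G_n-h/12$ is conditionally $\mathcal N(0,1/12)$. A Gaussian integral then shows that the conditional mean of $F_k$ is
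$$2^{-1/2}\exp\{-3(\hat G_k-G_n)^2\}.$$
By Lemma 2, the prior average of $\mathbb E_h(F_{n+1}-\bar F)$ has iterated lower limit at least
$$c_0=2^{-1/2}\,\mathbb E\inf_{a\in\mathbb R}\int_0^1\Big(1-e^{-3\{B_u-au(1-u)\}^2}\Big)\,du .$$
The infimum absorbs both the choice of window and the drift of $B_n$ under $\mathbb P_h$.

The integral is continuous in $a$ and tends to one as $|a|\to\infty$. It never vanishes, since a bridge is almost surely not a parabola. Hence $c_0>0$.

Fix $A$ large. For all large $n$, some $h_n\in[-A,A]$ has $\mathbb E_{h_n}(F_{n+1}-\bar F)\ge c_0/2$. By (8), the claim holds with $c=c_0/4$.

**Part (b).** By Section 4.5, the oracle window $\tau_n(\theta)$ has $\Delta_n\to0$ almost surely. Proposition 2, Fact A and bounded convergence show that its average coverage is at least $1-\alpha-o(1)$.

Let $V=(W_{1-L},\dots,W_n)$. Whether LWO with window $\tau_n(\vartheta)$ covers is a function of $(\vartheta,V,W_{n+1})$. The law of $(\tilde\theta,V,W_{n+1})$ is obtained from that of $(\theta,V,W_{n+1})$ by making the first and last coordinates independent given $V$. By Pinsker's inequality, the two coverages differ by at most $\{I(\theta;W_{n+1}\mid V)/2\}^{1/2}$.

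To bound this information, let $\Theta=(\theta,\mu,\omega)$ and write $\mathsf h$ for differential entropy. By stationarity,
$$i_m:=I(\Theta;W_{m+1}\mid W_{1:m})=\mathsf h(W_{m+1}\mid W_{1:m})-\mathsf h(\xi_1)$$
is nonincreasing in $m$. Hence $m\,i_m\le I(\Theta;W_{1:m})$.

Round $\Theta$ to a grid of mesh $m^{-2}$. The rounded value has entropy $O(\log m)$. It determines each of the $m$ means to within $O(1/m)$, so the remaining information is $O(1/m)$. Therefore
$$I(\theta;W_{n+1}\mid V)\le i_{n+L}=O(n^{-1}\log n).\qquad∎$$

## 5 Discussion

On a mixing series, the LWO window separates the held-out point from its future. On a seasonal series, it must also bring the two ends of the sample into phase. For integer periods this gives a simple rule: make $n+\tau+1$ a multiple of their least common multiple. For irrational periods it is a problem of Diophantine approximation, and with two or more typical frequencies it has no sublinear solution.

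Our negative results concern the worst case over stable algorithms, the class for which LWO was designed. The algorithms attaining that worst case are constructed for the purpose, and we do not claim that common forecasters behave as badly.

Three questions remain. First, which natural condition, stronger than stability, makes an algorithm insensitive to detuning? Second, our exact results assume a smooth signal and independent Gaussian noise. A signal with jumps reveals its phase more precisely and should have a different critical scale. Third, Theorem 3(a) does not identify the smallest coverage loss that a data-driven window can achieve.

## Appendix: Technical lemmas and their proofs

### A.1 Averaging and phase estimation

**Lemma 1.** Let $f$ be a trigonometric polynomial of degree at most $2R$ with bounded coefficients. Let $b_t$ be weights with bounded supremum and bounded total variation. Then
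$$\sum_{t\in C}b_t\Big\{f(\phi+t\vartheta)-\int f\Big\}=O(1),$$
uniformly over intervals $C$, phases $\phi$, and $\vartheta$ in a neighbourhood of $\theta$.

Moreover, the estimate (5) satisfies $\|\hat\psi-\psi\|=O_P(\sqrt n)/|C|$, simultaneously for all runs of training times and all placements $C$.

*Proof.* By the absence of aliasing, each nonconstant Fourier term gives a geometric series whose ratio is bounded away from one. Summation by parts proves the first claim.

For the second claim, set
$$\Xi=\max_{|r|_\infty\le R}\ \max_{m\le n}\ n^{-1/2}\Big|\sum_{t=1}^{m}e^{2\pi it\,r\cdot\theta}\xi_t\Big|.$$
Doob's inequality gives $\Xi=O_P(1)$. Apply the first claim to $f(\phi)=\mu(\phi)e^{-2\pi i\phi_j}$. The sum in (5) then equals $|C|\,c_je^{2\pi i\psi_j}+O(1+\sqrt n\,\Xi)$. Finally, use $|\arg(1+z)|\le\pi|z|$. ∎

### A.2 Expansion of the statistic (6)

Define $\eta_t=g(\omega+t\theta)\{W_t-\mu(\omega+t\theta)\}$, and set
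$$S_n(u)=n^{-1/2}\sum_{1\le t\le nu}\eta_t,\qquad B_n(u)=S_n(u)-uS_n(1),\qquad G_n=n^{-1/2}\sum_{t=1}^{n}\Big(\frac tn-\frac12\Big)\eta_t.$$
Given $\omega$, the process $S_n$ is Gaussian with independent increments. By Lemma 1, its variance at $u$ is $u+O(1/n)$. So $S_n$ converges to Brownian motion, and $(B_n,G_n)\Rightarrow(B,-\int B)$.

**Lemma 2.** Fix $\gamma\in(0,\frac12)$ and $1\le T_n=o(n)$. The following hold on an event of probability tending to one, with uniform error terms.

(i) With the test query, $\hat G=G_n+o_P(1)$ for the full training set. The same holds after any deletion of a block of length at most $T_n+1$ that leaves two chains of length at least $\gamma n$.

(ii) Let $\tau\le T_n$, $u=k/n\in[\gamma,1-\gamma]$ and $D=\sqrt n\,v^\top J\delta$. Then either $\hat G_k=-\infty$ and $|\delta|>\frac12n^{-1/3}$, or
$$\hat G_k=G_n+B_n(u)-\frac D2\{u(1-u)+o(1)\}+o_P(1).$$

*Proof.* We prove (ii) first. The recent chain has phase $\psi=\omega+(k-n-1)\theta$, and the other chain has phase $\omega+(k+\tau)\theta=\psi+\delta$. By Lemma 1, both are estimated to within $O_P(n^{-1/2})$. So $\hat G_k=-\infty$ forces $|\delta|>\frac12n^{-1/3}$, while a finite value forces $|\delta|\le2n^{-1/3}$.

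Assume the value is finite. The phase $\psi'$ of either chain then satisfies $\psi'-\hat\psi=O_P(n^{-1/3})$. We split $w_t$ into noise and signal.

*Noise.* On each chain, replace $g(\hat\psi+t\theta)$ by $g(\psi'+t\theta)$. Expanding $g$ in its Fourier terms and summing by parts bounds the error by $O(\|\psi'-\hat\psi\|\,\Xi)=o_P(1)$.

What remains is a weighted sum of the $n^{-1/2}\eta_t$ over the true training times. The weight at time $t$ is
$$\frac tn-\frac12+\mathbf 1\{t<k\}-u+O(T_n/n),$$
where the last term is constant on each chain. The omitted block contributes $o_P(1)$ uniformly, because $S_n$ is asymptotically equicontinuous. The noise part is therefore $G_n+B_n(u)+o_P(1)$.

*Signal.* The function $g(\hat\psi+\cdot)\{\mu(\psi'+\cdot)-\mu(\hat\psi+\cdot)\}$ is a trigonometric polynomial of degree at most $2R$. Its mean is $v^\top J(\psi'-\hat\psi)+O_P(n^{-2/3})$. By Lemma 1, a chain at positions $C$ contributes
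$$v^\top J(\psi'-\hat\psi)\cdot n^{-1/2}\sum_{t\in C}\Big(\frac tn-\frac12\Big)+o_P(1).$$

The part $\psi-\hat\psi=O_P(n^{-1/2})$ is common to both chains. Their weights sum to $O(T_n)$, so this part contributes $O_P(T_n/n)$. The part $\delta$ appears only at positions $1,\dots,n-k-\tau$, whose weights sum to $-\frac n2\{u(1-u)+o(1)\}$. This proves (ii).

In case (i), every chain is laid out at its true times and has phase $\omega$. The same argument applies with $\delta=0$ and noise weights $\frac tn-\frac12$. ∎
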